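\documentclass[preprint,11pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\def\R{{\mathbb{R}}}
\def\P{{\mathrm{P}}}
\def\E{{\mathbb{E}}}
\def\X{{\mathcal{X}}}
\def\A{{\mathcal{A}}}
\def\U{{\mathcal{U}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{Critical Stopping Threshold of Axis-Parallel Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A decision tree is often stopped by requiring each cut to lower the residual sum of squares by a given amount. For real-valued variables, the known guarantees need this amount to grow with the sample size. We show that, for axis-parallel cuts of $\R^d$ and noise of unit level, the fixed amount $(2+\varepsilon)\log d+O_\varepsilon(1)$ prevents overfitting, for every design and every way of choosing the cuts. The resulting tree satisfies an oracle inequality with respect to all its prunings. The constant $2$ is optimal, so the critical amount is asymptotically $2\log 2$ times the Vapnik-Chervonenkis dimension of the cuts.\\
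We also show that this property characterizes axis-parallel cuts: any family of cuts for which some fixed amount works is axis-parallel, up to a finite stratification of the space.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Risk bounds charge an estimator for the size of the family it is chosen from, and the Vapnik-Chervonenkis (VC) dimension \cite{VC71} is the usual measure of this size. For the family $\A_d$ of axis-parallel cuts $\{x\in\R^d \ ; \ x^j\leqslant a\}$, Gey \cite{Gey18} obtained
$$VC(\A_d)=\max\left\{m \ ; \ \binom{m}{\lfloor m/2\rfloor}\leqslant d\right\}\sim\log_2 d,$$
and Leboeuf {\it et al.} \cite{LLM20} then treated two-sided cuts and trees. A main purpose of such computations is to tell how much a cut must improve the fit before an algorithm such as CART \cite{BFOS84} should accept it. The formula suggests an amount of order $\log d$, whatever the sample size $n$.

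The available results ask for more. By counting partitions, one finds that the sum of squares which a tree with $|T|$ leaves can extract from noise is at most
\begin{equation}\label{eq:classical}
C\,|T|\,(\log d+\log n).
\end{equation}
Gey and Mary-Huard \cite{GM14} validate a penalty of this form under a margin condition, and the same count underlies the recent analysis of optimal trees by Xu {\it et al.} \cite{XGT26}. For the stopping rule itself, Xu, Cai and Tan \cite{XCT26} prove adaptive rates when the required improvement exceeds a uniform noise level, of order $r\log(nd)$ for cells involving $r$ variables.

Stopping rules based on a test of fixed level have nevertheless been used for a long time \cite{Kass80,Qui86}. There are good reasons to distrust them. On pure noise with one continuous variable, the best cut of the root improves the fit by about $2\log\log n$ \cite{DE56}, so any fixed amount is eventually exceeded. A more careful count replaces $n$ by $n/|T|$ in \eqref{eq:classical}, but this still allows a number of leaves proportional to $n$. Such linear growth has been observed in experiments with several pruning methods \cite{OJ97}.

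We prove that a fixed amount is enough for axis-parallel cuts, and that the critical amount is $(2+o(1))\log d$ (Theorems \ref{th:upper} and \ref{th:lower}). The upper bound holds for every design and every signal, simultaneously for all trees. We then determine all the families of cuts which behave in this way (Theorem \ref{th:charac}). A finite VC dimension is far from sufficient: intervals, quadrants and half-planes all fail, and the only families which succeed are stratified versions of $\A_d$.

The starting point is the observation behind the upper bound in \cite{Gey18}: the family $\A_d$ cuts out at most $d$ subsets of any given size. The VC dimension uses this for subsets containing half of the points. We use it for all sizes, in a chaining argument \cite{Dud67} run at a scale chosen by the tree itself. In dimension one, the fact that cutting has to stop despite the iterated logarithm is akin to the existence of slow points of Brownian motion \cite{Kah85}. The converse involves the star number of Hanneke and Yang \cite{HY15} and a structure theorem for graphs due to Atminas \cite{Atm22}.

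\section{Reminder about Trees and Stopping Rules}

Let $\A$ be a family of subsets of a set $\X$. A {\it design} is a sequence $x_1,\ldots,x_n$ of points of $\X$, not necessarily distinct, with $n\geqslant2$. We observe $y=f+\xi\in\R^n$, where the signal $f$ is arbitrary and the noise $\xi$ satisfies
\begin{equation}\label{eq:noise}
\E\, e^{\ip{\xi}{u}}\leqslant e^{\|u\|^2/2}\quad\mbox{for all } u\in\R^n.
\end{equation}
Norms are Euclidean and logarithms are natural. Condition \eqref{eq:noise} holds for standard Gaussian noise. By Hoeffding's lemma, it also holds for independent responses $y_i\in[-1,1]$ with means $f_i$, which covers binary classification.

A {\it tree} $T$ is a binary tree of subsets of $\{1,\ldots,n\}$ whose root is the whole set. Each internal node $v$, also called a {\it cut}, has two nonempty children, namely $\{i\in v \ ; \ x_i\in A\}$ for some $A\in\A$ and the rest of $v$. The smaller child is called {\it light} and the other {\it heavy}, ties being broken arbitrarily. The {\it size} $s_v$ of the cut is the cardinality of its light child. We write $|T|$ for the number of leaves, and $T'\preceq T$ if $T'$ is obtained by pruning $T$, the case $T'=T$ included. If $\Pi_T$ is the orthogonal projection onto the vectors which are constant on each leaf, the estimator is $\hat f_T=\Pi_Ty$.

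Let $h_v$ be a unit vector supported by $v$, constant on each child, whose coordinates sum to zero. The $h_v$ and the normalized constant vector form an orthonormal basis of the range of $\Pi_T$ (see \cite{Don97}). The {\it score} of the cut is
\begin{equation}\label{eq:score}
Z_v=|\ip{y}{h_v}|=\frac{\left|\sum_{i\in w}(y_i-\bar y_v)\right|}{\sqrt{|w|\,(1-|w|/|v|)}},
\end{equation}
where $w$ is either child and $\bar y_v$ is the mean of $y$ on $v$. The cut lowers the residual sum of squares by $Z_v^2$. For binary labels, this is the Gini criterion up to normalization.

\begin{definition}[{\bf Significant and Saturated Trees}]
Let $z>0$. A tree is $z$-significant if all its cuts have score at least $z$. It is $z$-saturated if, in addition, none of its leaves admits a cut with score at least $z$.
\end{definition}

\noindent For example, CART stopped at level $z$ takes a cut of maximal score in each node, as long as this score is at least $z$. It produces a $z$-saturated tree.

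\begin{definition}[{\bf Critical Threshold}]
Let the $y_i$ be independent uniform signs, so that $f=0$. The critical threshold $z^*(\A)$ is the infimum of the $z>0$ such that
$$\sup_{x_1,\ldots,x_n}\ \E\left[\max_{T\ z\text{-significant}}\frac{\|\hat f_T\|^2}{n}\right]\longrightarrow0\quad\mbox{as } n\to\infty,$$
with $\inf\emptyset=+\infty$.
\end{definition}

\begin{definition}[{\bf Stratified Axis-Parallel Cuts}]
The family $\A$ has type $(d,q)$ if it can be divided into $d$ subfamilies, and $\X$ into $q$ strata, so that the traces of each subfamily on each stratum are totally ordered by inclusion.
\end{definition}

\noindent Thus $\A_d$ has type $(d,1)$. Conversely, let $\A$ have type $(d,q)$ and fix a design. For each $j\leqslant d$, the observations of each stratum can be ranked so that every set of the $j$th subfamily selects an initial segment. We fix such a ranking and call it the $j$th variable. A cut then compares one variable with a value which depends only on the stratum.

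\section{Critical Threshold of axis-parallel cuts}

We compare a tree with the best of its prunings, as chosen by an oracle who knows $f$. Let
$$\rho(T)=\frac1n\,\min_{T'\preceq T}\left\{\|f-\Pi_{T'}f\|^2+z^2|T'|+\log n\right\}.$$
Note that $\log n$ is paid only once here, and not once per leaf.

\begin{theorem}\label{th:upper}
For all $\varepsilon\in(0,1)$ and $q\geqslant1$, there is a constant $K=K(\varepsilon,q)$ with the following property. Let $\A$ have type $(d,q)$, and let
$$z^2\geqslant(2+\varepsilon)\log d+K,\qquad \gamma=\frac{K}{2z^2}\leqslant\frac12.$$
For every design and every signal, with probability at least $1-1/n$, all $z$-significant trees $T$ satisfy
$$\frac{\|\hat f_T-f\|^2+z^2|T|}{n}\leqslant K\max\left\{\rho(T),\ \rho(T)^{1-\gamma}\right\}.$$
\end{theorem}

\noindent Neither the constant $2$ nor the order of $\gamma$ can be improved.

\begin{theorem}\label{th:lower}
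\begin{enumerate}[(i)]
\item Let $\varepsilon\in(0,1)$, let $d$ be large enough in terms of $\varepsilon$, and let $0<z^2\leqslant(2-\varepsilon)\log d$. There is $c>0$ such that, for all large $n$, some design in $\R^d$ has the following property: for every $y\in\{-1;1\}^n$, every $z$-saturated tree built on $\A_d$ satisfies $\|\hat f_T\|^2\geqslant cn$.
\item Let $\A=\A_1$, $x_i=i$, $f=0$ and $z\geqslant1$, and let the noise be standard Gaussian. With probability bounded away from $0$ as $n\to\infty$, some $z$-significant tree has at least $n^{c_0/z^2}$ leaves, where $c_0>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\noindent When $f=0$ we have $\rho(T)=(z^2+\log n)/n$. So the two theorems give, as $d\to\infty$,
$$z^*(\A_d)^2=(2+o(1))\log d=(2\log2+o(1))\,VC(\A_d).$$
Both bounds apply to saturated trees, so CART itself has the same transition on its worst designs.\\

\noindent {\bf Remark}: It matters that every cut is tested separately. Let $x_i=i$, let the $y_i$ be uniform signs, and divide the sample into blocks of length $\lceil3z^2\rceil$. A positive fraction of the blocks contain only $+1$, and each of these is isolated by two cuts. Hence, for every fixed $z$, the tree minimizing $\|y-\hat f_T\|^2+z^2|T|$ among all trees has a risk which does not tend to $0$.\\

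Theorem \ref{th:upper} says that a significant tree does not stop much too late. Whether it stops too early depends on the signal and on the choice of cuts. For additive models, the two questions can be settled together. Below, $\hat f_T$ is extended to $\R^d$ as a constant on each cell.

\begin{corollary}\label{cor:cart}
Let $(X_i,Y_i)_{i\leqslant n}$ be independent copies of $(X,Y)\in\R^d\times[-1,1]$, where $d$ and the distribution may depend on $n$. Suppose that $\E[Y|X]=\sum_jg_j(X^j)$, and that the total variations of the $g_j$ sum to at most a constant $V$. Let $T$ be given by CART stopped at level $z$, with $(2+\varepsilon)\log d+K(\varepsilon,1)\leqslant z^2=o(n)$. Then the squared $L^2(\P_X)$ distance between $\hat f_T$ and the regression function tends to $0$ in probability.
\end{corollary}

\noindent In particular, for fixed $d$, one fixed value of $z$ gives consistency for every distribution of $X$, with no pruning and no constraint on depth or leaf size.\\

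We now prepare the proof of Theorem \ref{th:upper}. The letter $C$ denotes constants depending only on $q$. Fix a design and $\alpha\in(0,1/10]$. For real $t>0$, let $N_T(t)$ be the number of cuts of $T$ of size at least $t$. For positive integers $N$ and $\theta$, call $T$ {\it $(N,\theta)$-regular} if
$$N_T(\theta)=N\quad\mbox{and}\quad N_T(t)\leqslant N(\theta/t)^\alpha\ \mbox{ for all } t>0.$$
Every tree with at least one cut is regular for some pair: it suffices to take an integer $\theta$ maximizing $N_T(\theta)\theta^\alpha$. Let $\U(N,\theta)$ be the set of unit vectors
$$u=\frac1{\sqrt N}\sum_{v \, ; \, s_v\geqslant\theta}\pm h_v,$$
over all $(N,\theta)$-regular trees and all signs. We show that the metric entropy of this set does not depend on $n$.

\begin{lemma}\label{lem:spread}
For all $u\in\U(N,\theta)$ and $E\subset\{1,\ldots,n\}$, we have $\sum_{i\in E}u_i^2\leqslant C\sqrt{|E|/(N\theta)}$.
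\end{lemma}

\begin{proof}
Let $Q_i=N^{-1}\sum_{s_v\geqslant\theta}h_v(i)^2$, so that $\sum_iQ_i=1$. If $i$ lies in the child $w$ of $v$, then $h_v(i)^2=1/|w|-1/|v|$. These terms telescope along the branch of $i$. Stopping after its last cut of size at least $\theta$, we get $Q_i\leqslant1/(N\theta)$.

For $i$ uniformly distributed, the partial sums of $u_i$ by depth form a martingale. By Burkholder's inequality \cite{Bur66}, its fourth moment is at most a constant times the second moment of the sum of its squared increments. Thus $\sum_iu_i^4\leqslant C\sum_iQ_i^2\leqslant C/(N\theta)$, and the Cauchy-Schwarz inequality concludes.
\end{proof}

\begin{lemma}\label{lem:entropy}
For $0<r\leqslant1/2$, there is a subset of the unit ball which comes within distance $Cr$ of every point of $\U(N,\theta)$, and whose cardinality has logarithm at most
$$H(r)=Nr^{-5\alpha}\left(\log d+\frac C\alpha+C\log\frac1r\right).$$
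\end{lemma}

\begin{proof}
Let $u\in\U(N,\theta)$ come from the tree $T$. Set $t=r^5\theta$ and $\bar N=Nr^{-5\alpha}$. Call a cut {\it large} if $s_v\geqslant t$, and {\it small} otherwise. By regularity, there are $L\leqslant\bar N$ large cuts, and
\begin{equation}\label{eq:sums}
\sum_{v\text{ small}}s_v\leqslant\int_0^tN_T(\tau)\,d\tau\leqslant2\bar Nt,\qquad
\sum_{v\text{ large}}\log\frac{s_v}t=\int_t^\infty N_T(\tau)\,\frac{d\tau}\tau\leqslant\frac{\bar N}\alpha.
\end{equation}
The light child of a small cut contains no large cut. So, when each small cut is replaced by the subtree of its heavy child, we obtain a binary tree with $L$ cuts, called the skeleton. Each leaf $\lambda$ of the skeleton corresponds to a node $A_\lambda$ of $T$ which is a child of a large cut and contains no large cut. The $A_\lambda$ are disjoint, and $u$ takes a constant value $u_\lambda$ on each of them.

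{\it Rounding.} Let $g=\lceil t\rceil$, and send all $n$ observations down the skeleton as follows. Consider those of stratum $k$ which arrive at $v$. The ones which the set of $\A$ used at $v$ would send to the light side form an initial or a final segment for some variable. Shorten this segment from its inner end, by at most $g-1<t$ points, until its length is a multiple $g\,b_{v,k}$ of $g$. Send the shortened segment to the light side, and the other points to the heavy side.

Let $B_\lambda$ be the set of observations which reach $\lambda$, and let $E=\bigcup_\lambda(B_\lambda\setminus A_\lambda)$. An observation of $E$ either lies in the light child of a small cut, or has been diverted by a shortening. By \eqref{eq:sums},
\begin{equation}\label{eq:lost}
|E|\leqslant(2+q)\bar Nt\leqslant Cr^4N\theta.
\end{equation}

{\it Counting.} Let $e_v$ be the number of observations sent to the light side of $v$ which do not belong to its light child in $T$. They all belong to $E$. Along a branch of the skeleton, the sizes of the cuts at which the branch takes the light side are at least $t$, and are at least halved each time. Hence $\sum_ve_v/s_v\leqslant2|E|/t\leqslant C\bar N$. Moreover,
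$$1+b_{v,k}\leqslant1+\frac{s_v+e_v}t\leqslant\frac{2s_v}t\,\exp\left(\frac{e_v}{s_v}\right).$$
With \eqref{eq:sums}, this gives $\sum_{v,k}\log(1+b_{v,k})\leqslant W$, where $W=C\bar N/\alpha$. The number of arrays of $qL$ nonnegative integers satisfying this inequality is at most
$$e^{2W}\Big(\sum_{b\geqslant0}(1+b)^{-2}\Big)^{qL}\leqslant e^{2W}2^{qL}.$$
The partition $(B_\lambda)$ is determined by this array, by the shape of the skeleton with light children drawn on the left (at most $4^L$ choices), and by the variable and the end used at each cut (at most $(2d)^L$ choices). Summing over $L\leqslant\bar N$, we find at most $\exp(\bar N(\log d+C/\alpha))$ partitions.

{\it Approximation.} Define $u'$ on $B_\lambda$ as $u_\lambda$ if $|B_\lambda\setminus A_\lambda|\leqslant|A_\lambda|$, and as $0$ otherwise. Then
$$\|u-u'\|^2\leqslant2\sum_{i\in E}u_i^2+2\sum_\lambda\min\{|B_\lambda\setminus A_\lambda|,|A_\lambda|\}\,u_\lambda^2.$$
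The last sum equals $\sum_{i\in E'}u_i^2$ for some $E'\subset\bigcup_\lambda A_\lambda$ with $|E'|\leqslant|E|$. So Lemma \ref{lem:spread} and \eqref{eq:lost} give $\|u-u'\|\leqslant Cr$. Therefore the projection of $u$ onto the vectors constant on each $B_\lambda$ is within $Cr$ of $u$. This projection lies in the unit ball of a space of dimension at most $2\bar N$, which has an $r$-net of at most $(3/r)^{2\bar N}$ points. We take the union of these nets over all the partitions.
\end{proof}

\begin{lemma}\label{lem:chaining}
There is $C_1=C_1(q)\geqslant1$ such that, for all $x\geqslant0$, with probability at least $1-e^{-x}$,
$$\max_{u\in\U(N,\theta)}\ip{\xi}{u}\leqslant(1+C_1\sqrt\alpha)\sqrt{2N\log d+C_1N/\alpha+2x}.$$
\end{lemma}

\begin{proof}
Let $r_k=2^{-k}\alpha$ and $H_k=H(r_k)$ for $k\geqslant0$. This sequence increases, and we may assume $H_k\geqslant k+1$. Let $\pi_ku$ be a point closest to $u$ in the set given by Lemma \ref{lem:entropy} for $r_k$. Then $u=\pi_0u+\sum_{k\geqslant1}(\pi_ku-\pi_{k-1}u)$. The $k$th difference has norm at most $Cr_k$ and takes at most $e^{2H_k}$ values. By \eqref{eq:noise} and a union bound, outside an event of probability $\sum_{k\geqslant0}e^{-x-k-1}\leqslant e^{-x}$, every $u$ satisfies
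$$\ip{\xi}{u}\leqslant\sqrt{2(H_0+x+1)}+C\sum_{k\geqslant1}r_k\sqrt{3H_k+x}.$$
Since $\alpha^{-5\alpha}\leqslant1+C\sqrt\alpha$, we have $H_0\leqslant(1+C\sqrt\alpha)N(\log d+C/\alpha)$. Since $H_k\leqslant Nr_k^{-1/2}(\log d+C/\alpha+Ck)$, the series is at most $C\alpha^{3/4}\sqrt{N\log d+N/\alpha+x}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $\eta=\varepsilon/20$ and $\alpha=C_1/(\eta z)^2$. We take $K$ large enough to ensure that $\alpha\leqslant1/10$, $C_1\sqrt\alpha\leqslant\eta$ and $\gamma\geqslant2\alpha$. Apply Lemma \ref{lem:chaining}, with $x=\eta^2z^2N$, to all pairs $N,\theta\leqslant n$ such that $\eta^2z^2N\geqslant4\log n$. With probability at least $1-n^{-2}$, all these pairs satisfy
\begin{equation}\label{eq:quiet}
\max_{u\in\U(N,\theta)}\ip{\xi}{u}\leqslant(1+\eta)\sqrt{\frac2{2+\varepsilon}+3\eta^2}\;z\sqrt N<(1-\eta)z\sqrt N.
\end{equation}

{\it Number of leaves.} Assume \eqref{eq:quiet}. Let $T$ be $z$-significant, and write $\rho=\rho(T)$ and $M=4n\rho/(\eta z)^2\geqslant1$. If $T'\preceq T$, the vectors $h_v$ of the cuts removed by the pruning are orthogonal to the range of $\Pi_{T'}$. So Bessel's inequality gives
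$$\sum_{v}\min\{\ip{f}{h_v}^2,z^2\}\leqslant n\rho.$$
Suppose that $T$ has a cut, and let it be $(N,\theta)$-regular. Each cut satisfies $|\ip{\xi}{h_v}|\geqslant z-\min\{|\ip{f}{h_v}|,z\}$. Choosing the signs of the $\ip{\xi}{h_v}$ and using the Cauchy-Schwarz inequality, we obtain $u\in\U(N,\theta)$ with
$$\ip{\xi}{u}\geqslant z\sqrt N-\sqrt{n\rho}.$$
If $N\geqslant M$, then $\eta^2z^2N\geqslant4n\rho\geqslant4\log n$, and this contradicts \eqref{eq:quiet}. Thus $N<M$. Also $N\theta\leqslant n$, because the $N$ cuts of size at least $\theta$ produce $N+1$ disjoint nodes of at least $\theta$ points. Regularity now gives $|T|-1=N_T(1)\leqslant N^{1-\alpha}(N\theta)^\alpha$. Hence, whether or not $T$ has a cut,
\begin{equation}\label{eq:leaves}
|T|\leqslant2M^{1-\alpha}n^\alpha.
\end{equation}

{\it Risk.} The partition defined by a tree with $\ell$ leaves is determined by its shape, its variables, and the number of observations of each stratum in each leaf. So there are at most $(4d)^\ell(2en/\ell)^{q\ell}$ such partitions. For each of them, the unit sphere of the range of the projection has a $1/2$-net of at most $5^\ell$ points. Since $\ell\log(en/\ell)\geqslant\log(en)$, a union bound shows that, with probability at least $1-1/(2n)$, all trees satisfy
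\begin{equation}\label{eq:energy}
\|\Pi_T\xi\|^2\leqslant C|T|\log\frac{edn}{|T|}.
\end{equation}
Let $\tau=|T|/n\leqslant1$. We have $\log(1/\tau)\leqslant\tau^{-\alpha}/\alpha$ and $1/\alpha\leqslant z^2$. So \eqref{eq:energy} and \eqref{eq:leaves} give
$$\frac{\|\Pi_T\xi\|^2+z^2|T|}n\leqslant Cz^2\tau^{1-\alpha}\leqslant Cz^2\left(\frac{4\rho}{\eta^2z^2}\right)^{(1-\alpha)^2}\leqslant\frac{Cz^{4\alpha}}{\eta^2}\max\{\rho,\rho^{1-\gamma}\}.$$
Here $z^{4\alpha}\leqslant e^{2\alpha z^2}=e^{2C_1/\eta^2}$. Finally, $\|\hat f_T-f\|^2=\|f-\Pi_Tf\|^2+\|\Pi_T\xi\|^2$, and the first term is at most $n\rho$. The constants obtained do not depend on $K$, so the theorem holds for $K$ large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
{\it (i)} Let $\delta=\varepsilon/100$, $t=\sqrt{(2-\varepsilon/2)\log d}$, $b=\lceil\log^4d\rceil$ and $B=b^3$. We first find subsets $F_1,\ldots,F_d$ of $\{1,\ldots,B\}$ with the following property. For all $S\subset\{1,\ldots,B\}$ with $|S|\geqslant b$, all $y\in\{-1;1\}^S$ and all $\mu\in[-\delta,\delta]$, one of the sets $G\in\{S,F_1\cap S,\ldots,F_d\cap S\}$ satisfies
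\begin{equation}\label{eq:cover}
|G|\geqslant\delta|S|/2\quad\mbox{and}\quad\Big|\sum_{i\in G}(y_i-\mu)\Big|\geqslant t\sqrt{|G|}.
\end{equation}
If $|\bar y_S|>2\delta$, then $G=S$ works for large $d$. To treat the other case, put each element in each $F_j$ independently with probability $\delta$. Then
$$W_j=\sum_{i\in F_j\cap S}(y_i-\bar y_S)=\sum_{i\in S}(y_i-\bar y_S)({\bf 1}_{i\in F_j}-\delta)$$
is a sum of independent centered variables bounded by $2$, with variance $\sigma^2\geqslant\delta(1-\delta)(1-4\delta^2)|S|$. By Cram\'er's theorem on moderate deviations \cite[Chapter VIII]{Pet75}, each tail $\P(\pm W_j\geqslant x\sigma)$ is equivalent to the standard Gaussian tail when $\sigma\to\infty$ and $0\leqslant x=o(\sigma^{1/3})$. We take $x^2=(2-\varepsilon/4)\log d$, for which $x\sigma\geqslant t\sqrt{(1+\delta)\delta|S|}$. By Chernoff's bound, $|F_j\cap S|$ lies between $(1-\delta)\delta|S|$ and $(1+\delta)\delta|S|$ except with probability $o(1/d)$. So, for each sign, with probability at least $d^{-1+\varepsilon/10}$,
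$$|F_j\cap S|\geqslant\delta|S|/2\quad\mbox{and}\quad\pm W_j\geqslant t\sqrt{|F_j\cap S|}.$$
There are at most $2\cdot3^B$ choices of $S$, $y$ and the sign, and $2\cdot3^B\exp(-d^{\varepsilon/10})<1$ for large $d$. Hence some $F_1,\ldots,F_d$ provide a suitable $j$ for every choice. Taking the sign of $\bar y_S-\mu$ gives \eqref{eq:cover}.

Now write $i=aB+r$ with $1\leqslant r\leqslant B$, call $a$ the block of $i$, and set
$$x_i^j=2a+{\bf 1}_{r\notin F_j}.$$
A node is the trace of a box, so it contains every block lying strictly between two blocks that it meets. Let $v$ be a node with $|v|\geqslant4B$ and $|\bar y_v|\leqslant\delta$, and let $S$ be its trace on the first block that it meets.

If $|S|\geqslant b$, apply \eqref{eq:cover} with $\mu=\bar y_v$. The set $G$ is cut from $v$ by an element of $\A_d$, with score at least $t$ by \eqref{eq:score}. If $|S|<b$, apply \eqref{eq:cover} to the next block, which lies entirely in $v$. Then $S\cup G$ is cut from $v$, with score at least $(t\sqrt{|G|}-2b)/\sqrt{|G|+b}$. Since $|G|\geqslant\delta b^3/2$, this exceeds $z$ for large $d$.

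Thus each leaf of a $z$-saturated tree has fewer than $4B$ points, or a mean larger than $\delta$ in absolute value. If leaves of the second kind hold half of the points, then $\|\hat f_T\|^2\geqslant\delta^2n/2$. Otherwise, $\|\hat f_T\|^2\geqslant z^2(|T|-1)\geqslant z^2(n/(8B)-1)$.\\

{\it (ii)} Call an interval $I$ of indices {\it strong} if $\sum_{i\in I}\xi_i\geqslant(z+1)\sqrt{|I|}$. Let $p=\P(\xi_1\geqslant2z+18)$ and $B=3\lceil8/p\rceil$, so that $\log B\leqslant Cz^2$. Call an interval $(a,a+B^k]$ {\it $k$-good} if the two following conditions hold:
\begin{itemize}
\item the sum of $\xi$ on each of its subintervals is at most $8B^{k/2}$ in absolute value;
\item there are integers $a\leqslant t_1<\ldots<t_{2^k}\leqslant a+B^k$ such that all the intervals $(t_l,t_{l+1}]$ are strong.
\end{itemize}
We show by induction that an interval of length $B^k$ is $k$-good with probability at least $1/2$. By Kolmogorov's inequality, the first condition fails with probability at most $1/16$. This settles $k=0$.

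Divide an interval of length $B^{k+1}$ into $B/3$ triples of consecutive intervals of length $B^k$. Independently for each triple, with probability at least $p/4$, the two outer intervals are $k$-good and the middle one has sum at least $(2z+18)B^{k/2}$. In that case, the interval joining the last $t_l$ on the left to the first $t_l$ on the right has sum at least $(2z+2)B^{k/2}$ and length at most $3B^k$, so it is strong. The second condition at rank $k+1$ therefore fails with probability at most $e^{-2}$, and $1/16+e^{-2}<1/2$.

Let $k$ be the largest integer with $2B^k\leqslant\sqrt n$. With probability at least $p/2$, the interval $(0,B^k]$ has sum at least $(2z+18)B^{k/2}$ and $(B^k,2B^k]$ is $k$-good. Then $(0,t_1]$ is strong too. With probability tending to $1$, again by Kolmogorov's inequality, all intervals $(a,n]$ with $a\leqslant\sqrt n$ have mean at most $n^{-1/3}$ in absolute value. Cut successively at $t_1,\ldots,t_{2^k}$. By \eqref{eq:score}, each score is at least $z+1-n^{1/4-1/3}\geqslant z$, and $2^k\geqslant n^{c_0/z^2}$ for large $n$.
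\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cart}]
We work conditionally on the design, with $f_i=\E[Y_i|X_i]$, and bound $\rho(T)$ by an argument adapted from Klusowski and Tian \cite{KT24}. Let $Z(v)$ be the best score available in a node $v$, or $0$ if $v$ admits no cut. On $v$, the vector $f$ is a constant plus a combination of indicators of cuts, whose coefficients have absolute sum at most $V$. Once centered on $v$, each indicator has norm at most $\sqrt{|v|}$. So, for any tree $S$,
$$\ip{y}{f-\Pi_Sf}\leqslant V\sum_{v\text{ leaf of }S}Z(v)\sqrt{|v|}.$$
Writing $y=f+\xi$ and using $\|f\|\leqslant\sqrt n$, we get
$$\|f-\Pi_Sf\|^2\leqslant V\Big(n\sum_{v\text{ leaf of }S}Z(v)^2\Big)^{1/2}+|\ip{\xi}{f}|+\sqrt n\,\|\Pi_S\xi\|.$$
Let $k\to\infty$ slowly enough that $2^k(z^2+\log n)=o(n)$. The squared scores of $T$ sum to at most $\|y\|^2\leqslant n$, so those at some depth smaller than $k$ sum to at most $n/k$. Let $S$ be $T$ truncated at this depth. Each leaf of $S$ is either cut in $T$ with score $Z(v)$, or satisfies $Z(v)<z$. Hence the sum above is at most $n/k+2^kz^2=o(n)$. By \eqref{eq:noise} and \eqref{eq:energy}, the two other terms are $o(n)$ in probability. Thus $\rho(T)\to0$ in probability.

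By Theorem \ref{th:upper}, $\|\hat f_T-f\|^2/n\to0$ in probability, and $\P(|T|\leqslant\ell_n)\to1$ for some $\ell_n$ with $\ell_n\log(edn/\ell_n)=o(n)$. Consider the functions with values in $[-1,1]$ built on trees with at most $\ell_n$ leaves. Rounding their values and counting partitions as for \eqref{eq:energy}, we see that their covering numbers on $n$ points, at any fixed precision, are $e^{o(n)}$. By Pollard's inequality \cite[Theorem 29.1]{DGL96}, their empirical and true squared errors then differ by $o(1)$ in probability, uniformly over the class.
\end{proof}

\section{Cuts with a finite Critical Threshold}

Say that points $x_1,\ldots,x_m$ are {\it isolated} by $\A$ if, for each $i$, some set of $\A$ or its complement contains $x_i$ and none of the other points.

\begin{theorem}\label{th:charac}
For any family $\A$ of subsets of any set $\X$, the following assertions are equivalent.
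\begin{enumerate}[(a)]
\item $\A$ has type $(d,q)$ for some integers $d$ and $q$.
\item $z^*(\A)<+\infty$.
\item For some $z>0$, when the $y_i$ are independent uniform signs,
$$\sup_{x_1,\ldots,x_n}\ \E\left[\min_{T\ z\text{-saturated}}\frac{\|\hat f_T\|^2}{n}\right]\longrightarrow0\quad\mbox{as } n\to\infty.$$
\item The finite sets isolated by $\A$ have bounded cardinality.
\end{enumerate}
\end{theorem}

\noindent {\bf Remark}: Assertion (d) fails for intervals of the line, for quadrants (take points on a decreasing line), and for half-planes (take points on a circle).\\

There are thus only two behaviors. Either the cuts are stratified axis-parallel, and Theorem \ref{th:upper} protects every algorithm. Or, for every fixed $z$, there are designs on which every algorithm that cuts as long as it can do so significantly is inconsistent on pure noise.

Assertion (d) is equivalent to the finiteness of the star number, which governs distribution-free active learning \cite{HY15}. For finite families, the implication from (d) to (a) is a case of the results of Atminas \cite{Atm22} on graphs with no large induced matching or complement of a matching. We include a direct proof.

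\begin{proof}
Theorem \ref{th:upper} shows that (a) implies (b). Saturated trees exist and are significant, so (b) implies (c).

Suppose that (d) fails, and fix $z$. Let $k=\lceil4z^2\rceil$ and $m=\lfloor n/k\rfloor$. Take $m+1$ isolated points, repeat each of the first $m$ of them $k$ times, and complete the design with the last one. Consider a group of $k$ copies whose labels are all $+1$. It lies in a single leaf $v$ of any $z$-saturated tree. Either it fills this leaf, or it can be cut from it, and then $(1-\bar y_v)\sqrt k<z$ by \eqref{eq:score}. In both cases $\bar y_v>1/2$. So the expectation in (c) is at least $2^{-k}mk/(4n)$, which does not tend to $0$. Thus (c) implies (d).\\

Now assume (d), with bound $s$. Define a directed graph with two sides $\A$ and $\X$, by setting $A\to x$ if $x\in A$, and $x\to A$ otherwise. Given a coloring of the vertices, call a cycle $A\to x\to A'\to x'\to A$ {\it bad} if $A$ and $A'$ have the same color, and so do $x$ and $x'$. Assertion (a) says exactly that there is a coloring with finitely many colors and no bad cycle. By compactness, it is enough to color every finite induced subgraph $D$ with a number of colors depending only on $s$.

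A {\it matching} is a set of arcs $a_i\to b_i$, with all the $a_i$ on the same side, such that $b_j\to a_i$ for $i\neq j$. The points of a matching are isolated by $\A$. For each side, take the largest size of a matching of $D$ starting from that side, and let $\nu(D)\leqslant2s$ be the sum of these two numbers. We prove by induction on $\nu=\nu(D)$ that a number of colors depending only on $\nu$ suffices. If $\nu=0$, there is no arc. Write $\Gamma^+$ and $\Gamma^-$ for out- and in-neighborhoods. We use two facts.
\begin{enumerate}[(F1)]
\item If $a\to b$, the subgraph induced by $\Gamma^+(b)\cup\Gamma^-(a)$ has a smaller value of $\nu$. Indeed, $a\to b$ can be added to any of its matchings which starts from the side of $a$.
\item If a set of vertices on one side is covered by some out-neighborhoods, it is covered by at most $\nu$ of them. Indeed, each member of a minimal cover contains a vertex which is in no other member, and this yields a matching. The same holds for in-neighborhoods.
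\end{enumerate}

Choose a vertex $v$ whose out-neighborhood is minimal for inclusion among the vertices of its side. Let $L_i$ be the set of vertices at directed distance $i$ from $v$. We claim that, for $i\geqslant1$, one of the layers $L_i$, $L_{i+1}$ can be divided into at most $\nu$ parts, so that each part together with the other layer induces a subgraph with a smaller value of $\nu$.
\begin{itemize}
\item Let $i\geqslant2$. By (F2), $L_i$ is covered by at most $\nu$ sets $\Gamma^+(b)$ with $b\in L_{i-1}$. Each such $b$ has an in-neighbor $a\in L_{i-2}$. No arc goes from $a$ to $L_{i+1}$, which lies on the other side, so $L_{i+1}\subset\Gamma^-(a)$. Then (F1) applies.
\item Let $i=1$. A vertex $w\in L_2$ has an in-neighbor in $L_1=\Gamma^+(v)$, so $\Gamma^+(w)\neq\Gamma^+(v)$. By minimality, $w$ has an out-neighbor $a\notin\Gamma^+(v)$, and then $a\to v$. By (F2), $L_2$ is covered by at most $\nu$ sets $\Gamma^-(a)$ with $a\to v$. Then (F1) applies with $b=v$.
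\end{itemize}
Remove the vertices reached from $v$, and repeat the construction in the remaining graph until it is empty. Number all the layers in the order of their creation, leaving an empty layer between two rounds. Along any arc, the layer number increases by at most one.

By induction, color each subgraph given by the claim. Then give each vertex a color which records its layer number modulo $3$ and, separately for the pair formed with the previous layer and for the pair formed with the next one, the following data when the claim applies to that pair:
\begin{itemize}
\item if its layer is the divided one, the index of its part and its color in the corresponding subgraph;
\item otherwise, the list of its colors in the at most $\nu$ subgraphs.
\end{itemize}
The number of colors is bounded in terms of $\nu$.

A cycle visits every layer between its lowest and its highest one. A bad cycle meets at most two residues modulo $3$, so it has two vertices in each of two consecutive layers. The lower layer is not the first of a round, since that one has a single vertex. So the claim applies to this pair. The two vertices of the divided layer lie in the same part, and the cycle is bad in the corresponding subgraph. This contradiction completes the induction, and (d) implies (a).
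\end{proof}

\end{document}
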